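\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathrm{Pr}}
\newcommand\muhat{\hat{\mu}}
\newcommand\qhat{\hat{q}}
\newcommand\rhat{\hat{r}}
\newcommand\Nhat{\hat{N}}
\newcommand\Gcal{\mathcal{G}}
\newcommand\Ecal{\mathcal{E}}
\newcommand\Hcal{\mathcal{H}}
\newcommand\Ucal{\mathcal{U}}

\title{The Optimal Worst-Case Ratio of Constant-Rate Fokker--Planck\\ Influence Prediction Is $K^{1/5+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a Fokker--Planck equation with constant rates can predict influence, the expected number of activated nodes, for propagation with exponential activation times and no recovery on a network of $K$ nodes. Chow, Ye, Zha and Zhou proposed to replace the number of activated nodes by a birth chain, and gave two rules for choosing constant rates. Both rules can be wrong by a factor $K^{1-o(1)}$. We show that the best possible rule has worst-case ratio $K^{1/5}$, up to logarithmic factors, where prediction and truth are compared at the same time and over all times. The lower bound holds on a weighted path with an interior source, even for birth-and-death chains on the possible counts. The upper bound holds on every weighted directed network and is attained by a pure birth chain, whose rates are built from $O(\log K)$ level-crossing times of the true influence. Its proof rests on a new inequality: apart from a constant factor, the growth of influence over a short window is controlled by the cube of the window length. The cubic power is optimal.
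\end{abstract}

\section{Introduction}\label{sec:intro}

A propagation on a network of $K$ nodes is a Markov chain with up to $2^K$ states, yet applications often ask only for one curve, the expected number of activated nodes as a function of time. Chow, Ye, Zha and Zhou \cite{CYZZ} observed that the law of this number solves a tridiagonal linear system of size $K+1$, which they call a Fokker--Planck equation. The exact coefficients of the system vary with time and are averages over exponentially many configurations. Their two algorithms, \texttt{FPE-dist} and \texttt{FPE-tree}, therefore use coefficients that are constant in time. The prediction then becomes a single matrix exponential, and it is remarkably accurate in their experiments.

There are two possible sources of error in this approach. The constants may be badly chosen, or no good constants may exist. Better estimation removes the first, while the second limits every present and future method of this form. In this paper we measure the second in the worst case, up to logarithmic factors.

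\subsection{Problem description}\label{subsec:problem}

Let $G=(V,E)$ be a directed graph with $|V|=K\ge3$, let $\alpha_{ij}>0$ be the activation rate of $(i,j)\in E$, and let $S\subset V$ be a nonempty source set. The nodes of $S$ are active at time $0$. An active node $i$ activates an inactive out-neighbor $j$ after an $\exp(\alpha_{ij})$ time, independently over edges, and active nodes stay active. Self-activation is covered by adding edges out of a source. We write $N(t)$ for the number of active nodes and $\mu(t)=\ex N(t)$ for the influence. The number of nodes reachable from $S$ is $\mu(\infty)$.

A \emph{constant-rate predictor} consists of finite constants $\qhat_k,\rhat_k\ge0$ for $|S|\le k\le K$, with $\qhat_K=\rhat_{|S|}=0$. It solves
\begin{equation}\label{eq:fpe}
\hat\rho_k'=\qhat_{k-1}\hat\rho_{k-1}-(\qhat_k+\rhat_k)\hat\rho_k+\rhat_{k+1}\hat\rho_{k+1},
\qquad |S|\le k\le K,
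\end{equation}
where terms with an index out of range are zero and $\hat\rho(0)$ is the point mass at $|S|$. It returns $\muhat(t)=\sum_kk\hat\rho_k(t)$. Equivalently, $\muhat(t)=\ex\Nhat(t)$ for the birth-and-death chain $\Nhat$ with these rates. The rates may depend on $G$, $\alpha$ and $S$ in any way. The algorithms of \cite{CYZZ} have $\rhat=0$, but we let the predictor use fictitious recoveries if they help.

The error analysis in \cite{CYZZ} concerns the relative error at each time. Since we expect large errors, we use its symmetric form
\[
R(\muhat,\mu)=\sup_{t\ge0}\max\left\{\frac{\muhat(t)}{\mu(t)},\frac{\mu(t)}{\muhat(t)}\right\},
\qquad
R_K=\sup_{G,\alpha,S}\ \inf_{\qhat,\rhat}\ R(\muhat,\mu),
\]
where the supremum defining $R_K$ is over networks with $K$ nodes. The exact time-dependent rates give ratio $1$ \cite[Theorem 1]{CYZZ}, so $R_K$ is the cost of freezing the rates. Our main result is that, for absolute constants $c,C>0$ and all large $K$,
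\begin{equation}\label{eq:main}
c\,K^{1/5}(\log K)^{-4/5}\ \le\ R_K\ \le\ C\,K^{1/5}(\log K)^{19/10}.
\end{equation}

Here is a heuristic for the exponent. Suppose that the predictor may err by a factor $A$ and that $\mu$ is of order one on $[0,1]$. The predictor can afford about $A$ steps in expectation during this period. It can spend them on a run of $A^2$ steps that starts only with probability $1/A$. It cannot make the run rarer, since it may soon have to report a value of at least $K/A$. A run of $A^2$ steps keeps time to within $1/A$. In a window of length $1/A$ the influence can grow by about $K/A^3$, and no more. The predictor can absorb a jump by a factor $A^2$, by being too high before it and too low after it. The threshold is thus $K/A^3=A^2$.

Throughout, $\ell=\log K$ is the natural logarithm, and $\Gamma_n$ is a sum of $n$ independent $\exp(1)$ variables. ``Large $K$'' means larger than an absolute constant.

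\subsection{Related Work}\label{subsec:related}

The closest work is \cite{CYZZ}. Its Theorem 2 bounds the relative error of $\muhat$ under the hypothesis that the estimated rates are close to the exact ones at every time. It does not say whether constant rates can meet such a hypothesis, or what they can achieve when it fails. A later paper with three of the same authors takes a different route, through jump stochastic differential equations \cite{ZBYZZ}.

Birth-and-death surrogates are also used for epidemics with recovery. Nagy, Kiss and Simon \cite{NKS} and Di Lauro et al.\ \cite{DL} report good numerical agreement on random graph models, and the latter note that a proof is lacking. Ward, Tim\'ar and Simon \cite{WTS} derive such surrogates by approximate lumping. For general Markov chains, Michel and Siegle \cite{MS} and Hu, Taylor and Zhang \cite{HTZ} bound the error of an aggregated chain in terms of computable defects. These results concern a given aggregation. We know of no earlier bound, upper or lower, on the best choice of rates over all networks.

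Our propagation model is first passage percolation on a general weighted graph. Aldous \cite{Aldous} characterized weak concentration of its passage times. Theorem \ref{thm:growth} below goes in the other direction and limits how abruptly even rare activations can set in.

Several of our tools are classical. That $n$ exponential stages keep time to relative accuracy at best $n^{-1/2}$ is the theorem of Aldous and Shepp \cite{AS}. The change of measure in Proposition \ref{prop:shift} is of the kind used for fluctuation lower bounds, see Chatterjee \cite{Ch}. We use the graphical construction of Harris \cite{Harris} and the duality of Siegmund \cite{Sieg}. Lemma \ref{lem:factor} is a variant of the known factorizations of birth-and-death hitting times \cite{KM,Yam,Fill}, and we include a proof.

\section{A Near-Optimal Predictor}\label{sec:upper}

We begin with the growth inequality, which holds on every network. We then choose the rates and estimate the error. Three elementary facts on sums of exponential variables are collected as Propositions \ref{prop:tail}--\ref{prop:density} in the Appendix.

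\subsection{Short-time growth of influence}\label{subsec:growth}

Let $T_k=\inf\{t:N(t)\ge k\}$, so that $\mu(t)=\sum_{k\ge1}\pr(T_k\le t)$. Given the order in which the nodes are activated, which we denote by $\omega$, the increments $T_{k+1}-T_k$ for $|S|\le k<\mu(\infty)$ are independent exponential variables. This is the usual description of a Markov chain by its jump chain and holding times.

The first lemma is where the network structure is used. It says that a large cascade that takes off within time $u$ is less likely, by a factor of about $u$, than Markov's inequality suggests. The reason is that the source has about $1/u$ chances to launch it.

\begin{lemma}\label{lem:restart}
Let $m=\mu(1)$ and $n=\lceil2m\rceil$. For every integer $L$ with $n\le L\le K$ and every $0<u\le1/2$,
\[
\pr(T_n\le u,\ T_L\le3/4)\le20\,u\,\ell m/L .
\]
\end{lemma}

\begin{proof}
Put an independent Poisson process of rate $\alpha_{ij}$ on each edge. For $0\le x\le t$, let $U_x(t)$ be the set of nodes reachable from $S$ along edges that have Poisson points at increasing times in $(x,t]$. Then $U_x(x+\cdot)$ has the law of the propagation, and $U_x(t)\subset U_0(1)$ for $t\le1$. We take $N(t)=|U_0(t)|$.

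Let $M=\lfloor1/(4u)\rfloor+1\ge1/(4u)$. For $0\le i<M$ we have $iu\le1/4$. Define
\[
\Ecal_i=\{|U_{iu}(iu+u)|\ge n\},\qquad \Hcal_i=\{|U_{iu}(iu+3/4)|\ge L\}.
\]
The events $\Ecal_i$ depend on disjoint time intervals, so they are independent, with a common probability $p$. Each implies $N(1)\ge n$, which has probability at most $1/2$. Hence $(1-p)^M\ge1/2$ and $Mp\le\log2$. The count $X=\sum_i\mathbf 1_{\Ecal_i}$ therefore satisfies $\ex e^X\le e^{(e-1)Mp}<4$.

Each $\Hcal_i$ implies $N(1)\ge L$. Using $X\le\ell+e^{X-\ell}$, we get
\[
M\pr(\Ecal_0\cap\Hcal_0)=\sum_i\pr(\Ecal_i\cap\Hcal_i)
\le\ex\big[X\mathbf 1_{\{N(1)\ge L\}}\big]\le\frac{\ell m}{L}+\frac4K\le\frac{5\ell m}{L}.
\]
The event in the statement is $\Ecal_0\cap\Hcal_0$.
\end{proof}

\begin{theorem}\label{thm:growth}
For every network with $K\ge3$ nodes, every nonempty source set, and all $0<s\le t$ and $h\ge0$,
\begin{equation}\label{eq:growth}
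\mu(t+h)\le22\,\mu(t)+2^{18}K\left(\frac{h\sqrt{\mu(s)}\,\log K}{s}\right)^3 .
\end{equation}
\end{theorem}

\begin{proof}
Rescale time so that $s=1$, and put $m=\mu(1)$, $n=\lceil2m\rceil\le3m$ and $\epsilon=h\ell\sqrt m$. We may assume $0<\epsilon\le1/16$, since otherwise \eqref{eq:growth} is trivial. Let $L=\lfloor1/(64\ell h^2)\rfloor$. As $1/(64\ell h^2)\ge4m$, we have
\[
|S|<n\le L,\qquad m/L\le128\,\ell mh^2 .
\]
Fix $k$ with $|S|<k\le\mu(\infty)$. We split the event $\{t<T_k\le t+h\}$ according to the value of $Y=T_{\min(k,L)}$.

\emph{The part where $Y\ge1/4$.} Given $\omega$, the variable $Y$ is a sum of at most $L$ independent exponentials and is independent of $T_k-Y$. Apply Proposition \ref{prop:shift} with $y_0=1/4$, $w=h$ and $y=t-(T_k-Y)$, and average. This gives
\begin{equation}\label{eq:cold}
\pr(Y\ge1/4,\ T_k\le t+h)\le e^3\pr(T_k\le t)+K^{-2}.
\end{equation}

\emph{The part where $Y<1/4$.} Since $T_k>t\ge1$, this part is empty unless $k>L$. So assume $L<k\le K$, which forces $h>1/(8K)$. Let $\Ucal=\{2^{-i}:i\ge1,\ 2^{-i}\ge h\}$. Then $|\Ucal|\le5\ell$, the least element $u_0$ of $\Ucal$ is below $2h$, and the intervals $[u/4,u/2]$ for $u\in\Ucal$ cover $[u_0/4,1/4]$.

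By Proposition \ref{prop:density}, the conditional density of $T_n$ given $\omega$ is at most $(8\sqrt n/u)\pr(T_n\le u\mid\omega)$ on $[u/4,u/2]$. Also $\pr(T_n\le u_0/4\mid\omega)\le(2h/u_0)\pr(T_n\le u_0\mid\omega)$. Thus every interval $I$ of length $h$ satisfies
\[
\pr(T_n\in I,\ T_n\le1/4\mid\omega)\le\sum_{u\in\Ucal}\frac{10h\sqrt n}{u}\pr(T_n\le u\mid\omega).
\]
Given $\omega$, the variable $T_n$ is independent of the pair $(T_L-T_n,\,T_k-T_n)$. Take $I=(t,t+h]-(T_k-T_n)$, multiply by the indicator of $\{T_L-T_n\le1/4\}$, and average. With Lemma \ref{lem:restart} we obtain
\begin{align}
\pr(T_L<1/4,\ t<T_k\le t+h)
&\le\sum_{u\in\Ucal}\frac{10h\sqrt n}{u}\pr(T_n\le u,\ T_L-T_n\le1/4)\nonumber\\
&\le5\ell\cdot200\,h\sqrt{3m}\,\ell\,\frac mL\ \le\ 2^{18}\epsilon^3.\label{eq:hot}
\end{align}
Summing \eqref{eq:cold} and \eqref{eq:hot} over $k$ yields $\mu(t+h)-\mu(t)\le e^3\mu(t)+1/K+2^{18}K\epsilon^3$. This implies \eqref{eq:growth}, because $\mu(t)\ge1$.
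\end{proof}

\subsection{Choice of the transition rates}\label{subsec:rates}

In this subsection $K$ is large and $|S|=1$. Define
\[
K_1=2^{20}K\ell^3,\qquad \kappa=\tfrac1{10}(K/K_1)^{1/3},
\]
and let $A=2^a$ be the least power of two with $A^5\ge120^3\ell^{3/2}K_1$. Thus $A=\Theta(K^{1/5}\ell^{9/10})$ and $\kappa=\Theta(1/\ell)$. We assume for now that $\mu(\infty)>A^2$.

The function $\mu$ is continuous and strictly increasing. For integers $i\ge0$ with $2^i<\mu(\infty)$, define $\tau_i$ by $\mu(\tau_i)=2^i$, so that $\tau_0=0$, and put
\[
\sigma_i=\max_{0\le p\le i}\tau_p2^{-p/2},\qquad \sigma_*=\sigma_{2a-5}>0 .
\]
Let $J$ be the largest integer with $A^22^J<\mu(\infty)$. For $0\le j\le J$ set
\[
y_j=A^22^j,\qquad t_j=\tau_{j+2a},\qquad h_j=t_j-\tau_j,\qquad \theta_j=(y_j/K_1)^{1/3}.
\]
Thus $h_j$ is the time that $\mu$ takes to climb from $2^j$ to $y_j$. The choice of $A$ gives
\begin{equation}\label{eq:theta}
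120\sqrt\ell\;2^{j/3}/A\le\theta_j\le1 .
\end{equation}

Theorem \ref{thm:growth} bounds $h_j$ from below. Let $i=j+2a$ and $h=\tau_i-\tau_{i-5}\le h_j$, and apply \eqref{eq:growth} with $t=\tau_{i-5}$ and $s=\tau_p$ for $1\le p\le i-5$. Since $1-22/32>1/4$, we get $y_j\le K_1(h2^{p/2}/\tau_p)^3$. Maximizing over $p$ shows that
\begin{equation}\label{eq:gap}
h_j\ge\theta_j\,\sigma_{j+2a-5}\ge\theta_j\max\{\sigma_j,\sigma_*\}.
\end{equation}

We now describe a pure birth chain by listing its steps in order. Some steps are called instantaneous. They will receive a large finite rate at the end of the proof of Theorem \ref{thm:upper}. Put
\begin{gather*}
D=A\sigma_*,\qquad u_j=\tau_j+\tfrac14\theta_j\sigma_j,\\
n_j=\lceil A^22^{j/3}\rceil,\qquad b_j=\big\lceil\kappa A2^j\max\{1,D/h_j\}\big\rceil .
\end{gather*}
Note that $0=u_0<u_1<\dots<u_J$. Starting from state $1$, the chain takes the following steps.
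\begin{enumerate}[leftmargin=9mm]
\item It takes $A-1$ instantaneous steps.
\item It takes one \emph{slow step} of rate $1/D$, whose duration we call $\xi$.
\item It takes \emph{burst $0$}, which consists of $b_0$ instantaneous steps.
\item For $j=1,\dots,J$, it takes \emph{clock $j$}, which consists of $n_j$ steps of rate $n_j/(u_j-u_{j-1})$, and then \emph{burst $j$}, which consists of $b_j$ instantaneous steps.
\end{enumerate}
All later rates are zero. Let $V_j$ be the total duration of clocks $1,\dots,j$, with $V_0=0$. Burst $j$ occurs at time $\xi+V_j$.

\begin{lemma}\label{lem:clock}
For large $K$ the chain has at most $K-1$ steps. Moreover, the event
\[
\Gcal=\{\tau_j\le V_j\le\tau_j+h_j/2\ \text{ for all }0\le j\le J\}
\]
is independent of $\xi$ and has probability at least $1-1/K$.
\end{lemma}

\begin{proof}
For large $K$ we have $\kappa A\ge1$. By \eqref{eq:theta} and \eqref{eq:gap},
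\begin{equation}\label{eq:b}
b_j\le2\kappa A2^j\max\{1,D/h_j\},\qquad \max\{1,D/h_j\}\le A/\theta_j\le A^2 .
\end{equation}
Hence $b_j\le2\kappa y_j/\theta_j=K^{1/3}y_j^{2/3}/5$. The $y_j$ are geometric and below $K$, so $\sum_jb_j\le0.55K$. Also
\begin{equation}\label{eq:n}
\sum_{1\le j\le i}n_j\le10A^22^{i/3},
\end{equation}
which for $i=J$ is at most $10A^{4/3}K^{1/3}=o(K)$. Together with $A=o(K)$, this proves the first claim.

The duration of clock $i$ has the law of $(u_i-u_{i-1})\Gamma_{n_i}/n_i$. Since $\sigma_i\le\tau_i$, we have $u_i\le2\tau_i\le2\sigma_i2^{i/2}$. By Proposition \ref{prop:tail} with $x=3\sqrt{n_i\ell}$, except with probability $2K^{-2}$ this duration differs from its mean by at most
\[
3u_i\sqrt{\ell/n_i}\le6\sqrt\ell\,\sigma_i2^{i/3}/A .
\]
So with probability at least $1-2JK^{-2}\ge1-1/K$, every $j$ satisfies
\[
|V_j-u_j|\le30\sqrt\ell\,\sigma_j2^{j/3}/A\le\tfrac14\theta_j\sigma_j,
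\]
where we used \eqref{eq:theta}. Then $\tau_j\le V_j\le\tau_j+\theta_j\sigma_j/2$, and \eqref{eq:gap} shows that $\Gcal$ holds. The event $\Gcal$ depends only on the clocks, so it is independent of $\xi$.
\end{proof}

\subsection{Error estimate}\label{subsec:error}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every network with $K\ge3$ nodes and every nonempty source set admit a constant-rate predictor with $\rhat=0$ and
\[
R(\muhat,\mu)\le C\,K^{1/5}(\log K)^{19/10}.
\]
\end{theorem}

\begin{proof}
Merging the sources into one node, and adding the rates of parallel edges, lowers both $K$ and $\mu$ by $|S|-1$. Adding this constant back to $\mu$ and $\muhat$ does not increase their ratio. So we may assume $|S|=1$. We may also assume that $K$ is large, since zero rates give ratio at most $K$. If $\mu(\infty)\le A^2$, take $A-1$ steps and stop, with a rate so large that $\muhat\ge A/2$ whenever $\mu\ge2$. The ratio is then at most $2A$. In the remaining case we use the chain of Section \ref{subsec:rates}. Recall that
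\[
\tfrac12\min\{1,x/D\}\le\pr(\xi\le x)\le\min\{1,x/D\}\qquad(x\ge0).
\]

\emph{The prediction is not too large.} Fix $t$ and write $\mu=\mu(t)$. The initial state and the first $A$ steps contribute at most $A+1$ to $\muhat(t)$. The complement of $\Gcal$ contributes at most $1$. It remains to count the steps of clocks and bursts on $\Gcal$.

On $\Gcal$, a step of clock $j$ can occur by time $t$ only if $\xi\le t$ and $\tau_{j-1}\le t$. The latter means $2^j\le2\mu$. By \eqref{eq:n}, the clocks contribute at most
\begin{equation}\label{eq:clocks}
13A^2\mu^{1/3}\pr(\xi\le t).
\end{equation}
If $\mu\ge A^{3/2}$, this is at most $13A\mu$. Otherwise let $p$ be the least integer with $2^p>\mu$. Then $2^p\le2A^{3/2}\le2^{2a-5}$, so
\[
t<\tau_p\le\sigma_*2^{p/2}\le\sigma_*\sqrt{2\mu}.
\]
Therefore $\pr(\xi\le t)\le\sqrt{2\mu}/A$, and \eqref{eq:clocks} is at most $19A\mu$.

On $\Gcal$, burst $j$ can occur by time $t$ only if $\xi\le t-\tau_j$. If $\tau_j\le t\le t_j$, then $2^j\le\mu$, and by \eqref{eq:b} the burst contributes at most $b_j\min\{1,h_j/D\}\le2\kappa A2^j$. If $t>t_j$, then $y_j\le\mu$, and the burst contributes at most $b_j\le2\kappa Ay_j$. Summing the two geometric series gives at most $8\kappa A\mu$. Altogether,
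\begin{equation}\label{eq:over}
\muhat(t)\le22A\,\mu(t)\qquad\text{for all }t\ge0 .
\end{equation}

\emph{The prediction is not too small.} Clearly $\muhat(\tau_1)\ge A$. On $\Gcal\cap\{\xi\le h_j/2\}$, burst $j$ occurs by time $t_j$. Hence
\[
\muhat(t_j)\ge b_j\cdot\tfrac12\cdot\tfrac12\min\{1,h_j/(2D)\}\ge\frac{\kappa A2^j}{8}=\frac{\kappa y_j}{8A}.
\]

Now give all instantaneous steps a common finite rate. This only delays the chain, so \eqref{eq:over} persists. As the rate tends to infinity, the prediction at each fixed positive time converges to its previous value. We can therefore fix the rate so that the finitely many bounds
\[
\muhat(\tau_1)\ge A/2,\qquad \muhat(t_j)\ge\kappa y_j/(16A)\quad(0\le j\le J)
\]
hold. The function $\muhat$ is nondecreasing and at least $1$. On the other hand, $\mu\le2$ on $[0,\tau_1]$, $\mu\le A^2$ on $[\tau_1,t_0]$, and $\mu\le2y_j$ on $[t_j,t_{j+1})$, where $t_{J+1}=\infty$. It follows that $\mu(t)\le(32A/\kappa)\muhat(t)$ for all $t$. Since $A/\kappa=\Theta(K^{1/5}\ell^{19/10})$, the proof is complete.
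\end{proof}

\section{Worst-Case Networks}\label{sec:lower}

Every network in this section has one source and two directed paths leaving it, which we call arms. With a single arm, $N(t)$ would itself be a constant-rate birth chain and the prediction could be exact.

\subsection{A network that defeats every choice of rates}

Let $K$ be large, and put
\[
\eta=(K\ell)^{-1/5},\qquad L=\lceil\ell/\eta^2\rceil,\qquad d=\lceil8\ell\rceil,\qquad t_\pm=1\pm2\eta .
\]
The network $P_K$ has the following arms, with edges listed from the source outward.
\begin{itemize}[leftmargin=7mm]
\item The first arm has one edge of rate $\eta^2$, then $L$ edges of rate $L$, and then $\lceil K/3\rceil$ edges of rate $K^3$.
\item The second arm has $d$ edges of rate $d/2$, followed by edges of rate $K^3$ through all remaining nodes.
\end{itemize}
The first arm rarely starts early, but when it does it keeps accurate time. The second arm makes the influence large soon afterward, which will prevent the predictor from relying on equally rare events.

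\begin{lemma}\label{lem:example}
For large $K$, the influence on $P_K$ satisfies
\[
\mu(t_-)\le10\ell,\qquad \mu(t_+)\ge K\eta^3/12,\qquad \mu(5)\ge K/4 .
\]
\end{lemma}

\begin{proof}
Each of the first $L+1$ nodes of the first arm is active at time $t_-$ with probability at most $\eta^2$. By Proposition \ref{prop:tail}, each later node of that arm is active with probability at most $\pr(\Gamma_L\le(1-2\eta)L)\le K^{-2}$. Likewise, each node of the second arm after the first $d$ is active with probability at most $\pr(\Gamma_d\le d/2)\le1/K$. Hence $\mu(t_-)\le1+(L+1)\eta^2+d+2\le10\ell$.

The first edge of the first arm is crossed within time $\eta$ with probability at least $\eta^3/2$. The time to cross the rest of that arm has mean $1+O(K^{-2})$ and variance $O(\eta^2/\ell)$, so it is at most $1+\eta$ with probability at least $1/2$. This gives the second bound.

The second arm has at least $K/2$ nodes, and the mean time to cross it is at most $5/2$. Markov's inequality gives the third bound.
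\end{proof}

Taking $s=t=t_-$ and $h=4\eta$ shows that the power $3$ in Theorem \ref{thm:growth} cannot be increased, even at the cost of further powers of $\log K$. Indeed $\mu(t)\le10\ell$, while $\mu(t+h)\ge Kh^3/768$ and $h=K^{-1/5+o(1)}$.

We next describe the curves that a predictor can produce. For a chain $\Nhat$ on $\{1,\dots,K\}$ started at $1$, write $F_k(t)=\pr(\Nhat(t)\ge k)$, so that $\muhat=\sum_{k\ge1}F_k$.

\begin{lemma}\label{lem:factor}
Suppose that $\qhat_1,\dots,\qhat_{K-1}$ and $\rhat_2,\dots,\rhat_K$ are positive, and let $2\le n\le K$. Then
\[
F_n(t)=\pi_n\pr(Y_n+Z_n\le t),
\]
where $0<\pi_n\le1$, the variable $Y_n$ is a sum of $n-2$ independent exponentials, and $Z_n$ is an independent finite mixture of exponentials. For each $k\ge n$, the function $F_k$ is the convolution of $F_n$ with a measure on $[0,\infty)$ of mass at most one.
\end{lemma}

\begin{proof}
Summing \eqref{eq:fpe} gives, for $2\le k\le K$,
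\[
F_k'=\qhat_{k-1}(F_{k-1}-F_k)+\rhat_k(F_{k+1}-F_k),\qquad F_k(0)=0,
\]
with $F_1\equiv1$ and $F_{K+1}\equiv0$. This is the backward equation of the dual chain on $\{1,\dots,K+1\}$ that moves from $k$ down at rate $\qhat_{k-1}$ and up at rate $\rhat_k$, and is absorbed at both ends. So $F_k(t)$ is the probability that the dual chain, started at $k$, is absorbed at $1$ by time $t$. The strong Markov property at the first visit to $n$ proves the last claim.

Let $-M$ be the generator of the dual chain restricted to $\{2,\dots,K\}$. Let $M_<$ and $M_>$ be the principal submatrices of $M$ on the indices below and above $n$. All three are diagonally similar to symmetric positive definite matrices, since they describe killed irreducible birth-and-death chains. Empty determinants are $1$. Differentiating the system gives $F_n'(t)=\qhat_1[e^{-tM}]_{n,2}$. By the cofactor formula for a tridiagonal matrix, the Laplace transform of $F_n'$ at $z\ge0$ is
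\[
\qhat_1\big[(z+M)^{-1}\big]_{n,2}
=\qhat_1\cdots\qhat_{n-1}\frac{\det(z+M_>)}{\det(z+M)}
=\frac{\qhat_1\cdots\qhat_{n-1}}{\det(z+M_<)}\,\big[(z+M)^{-1}\big]_{n,n}.
\]
The first factor on the right is a positive multiple of the transform of a sum of $n-2$ independent exponentials. By the spectral theorem, the second has the form $\sum_ic_i/(z+\lambda_i)$ with $c_i\ge0$ and $\lambda_i>0$. This proves the representation, with $\pi_n=F_n(\infty)\le1$.
\end{proof}

The next lemma says that a sum of few exponentials is either already visible at time $1/2$ or too smooth to produce a jump.

\begin{lemma}\label{lem:dichotomy}
Let $K$ be large, $0<w\le K^{-1/6}$ and $1024\,n\ell w^2\le1$. If $Y$ is a sum of at most $n$ independent exponentials, then at least one of the following holds:
\begin{enumerate}[label=(\roman*),leftmargin=10mm]
\item $\pr(Y\le5)\le C_1\pr(Y\le1/2)$, where $C_1=2\cdot240^{12}$;
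\item $\pr(Y\le y+w)\le21\pr(Y\le y)+2/K$ for every real $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a summand slow if its rate is at most $K^{1/12}$, and fast otherwise. Suppose there are at least $12$ slow summands, and choose $12$ of them. They are all at most $w$ with probability at most $(wK^{1/12})^{12}\le1/K$. For each chosen summand $X$, memorylessness gives $\pr(Y\le y+w,\ X>w)\le\pr(Y\le y)$. A union bound proves (ii).

Now suppose there are fewer than $12$ slow summands. Let $Y'$ be the sum of the fast ones, and let $v=\ex Y'$.

If $v\le1/8$, then $\pr(Y'\le1/4)\ge1/2$. Each slow summand $X$ has a concave distribution function, so $\pr(X\le1/48)\ge\pr(X\le5)/240$. Taking the product over the slow summands,
\[
\pr(Y\le1/2)\ge\tfrac12\prod_X\pr(X\le1/48)\ge C_1^{-1}\prod_X\pr(X\le5)\ge C_1^{-1}\pr(Y\le5),
\]
which is (i).

If $v>1/8$, note that the variance of $Y'$ is at most $vK^{-1/12}$. Proposition \ref{prop:tail} gives
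\[
\pr(Y<1/16)\le\pr(Y'\le v/2)\le\exp(-K^{1/12}/64)\le1/K .
\]
Proposition \ref{prop:shift} with $y_0=1/16$ then proves (ii).
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for large $K$, every constant-rate predictor on $P_K$ satisfies
\[
\max_{t\in\{t_-,\,t_+,\,5\}}\max\left\{\frac{\muhat(t)}{\mu(t)},\frac{\mu(t)}{\muhat(t)}\right\}\ge c\,K^{1/5}(\log K)^{-4/5}.
\]
\end{theorem}

\begin{proof}
Denote the left side by $B$. It is continuous in the rates, so we may assume that they are positive as in Lemma \ref{lem:factor}. We must show that $B\ge c/(\ell\eta)$, and we may assume $B\le K^{1/5}$. Lemma \ref{lem:example} gives
\begin{equation}\label{eq:three}
\muhat(t_-)\le10B\ell,\qquad \muhat(t_+)\ge\frac{K\eta^3}{12B},\qquad \muhat(5)\ge\frac K{4B}.
\end{equation}
Put $w=4\eta$ and $n=\lfloor2^{-14}/(\ell\eta^2)\rfloor$. For large $K$ we have $2\le n\le K/(8B)$ and $t_-\ge3/4$, and Lemma \ref{lem:dichotomy} applies to $Y_n$.

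Suppose that (i) holds. The distribution function of $Z_n$ is concave, so
\[
F_n(5)\le\pi_n\pr(Y_n\le5)\pr(Z_n\le5)\le20C_1\pi_n\pr(Y_n\le\tfrac12)\pr(Z_n\le\tfrac14)\le20C_1F_n(t_-).
\]
Markov's inequality gives $F_n(t_-)\le10B\ell/n$. Therefore
\[
\frac K{4B}\le\muhat(5)\le n+KF_n(5)\le\frac K{8B}+\frac{200C_1KB\ell}{n}.
\]
Thus $B^2\ge n/(1600C_1\ell)$, which is a constant multiple of $(\ell\eta)^{-2}$ up to rounding.

Suppose that (ii) holds. For $k\ge n$, Lemma \ref{lem:factor} writes $F_k$ as the distribution function of $Y_n$ convolved with a measure of mass at most one. Hence $F_k(t_+)\le21F_k(t_-)+2/K$. For $2\le k<n$, the variable $Y_k+Z_k$ is a mixture of sums of at most $n$ independent exponentials. Proposition \ref{prop:shift} with $y_0=1/16$ and $y=t_-$ gives $F_k(t_+)-F_k(t_-)\le e^3F_k(t_-)+K^{-2}$. Summing over $k$,
\[
\muhat(t_+)\le22\muhat(t_-)+2\le24\muhat(t_-).
\]
By \eqref{eq:three} and $K\eta^5=1/\ell$, we conclude that $B^2\ge K\eta^3/(2880\,\ell)=(\ell\eta)^{-2}/2880$.
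\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
The bounds \eqref{eq:main} hold for all large $K$. In particular $R_K=K^{1/5+o(1)}$. The same bounds hold if predictors are required to have $\rhat=0$.
\end{corollary}

\subsection{Comparison with \texttt{FPE-dist} and \texttt{FPE-tree}}

Let $\alpha(U)$ be the total rate of the edges leaving $U\subset V$. The rule \texttt{FPE-dist} of \cite{CYZZ} sets $\qhat_k=\alpha(U_k^*)$, where $U_k^*$ consists of the $k$ nodes nearest to $S$ for the edge lengths $1/\alpha_{ij}$. The rule \texttt{FPE-tree} sets $\qhat_k=\sum_U\alpha(U)\pr(U)$, where $\pr(U)$ is the probability that the first $k$ active nodes form $U$, and prunes the sum to a prescribed number of likely sets. The next result shows that both are far from the optimum in the worst case.

\begin{theorem}\label{thm:rules}
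For large $K$ there is a network with two arms on which \texttt{FPE-dist} has ratio at least $K/(20\lceil\log K\rceil)$. There is also one on which \texttt{FPE-tree}, keeping at least two sets of each size, has ratio at least $K/6$.
\end{theorem}

\begin{proof}
For \texttt{FPE-dist}, let one arm have $d=\lceil\ell\rceil$ edges of rate $1$. Let the other have one edge of rate $1/(2d)$, followed by edges of rate $K^4$ through all remaining nodes. The whole first arm is nearer to the source than the second, so $\qhat_k\le2$ for $k\le d$. Comparison with a Poisson process of rate $2$ gives $\muhat(1)\le3+K2^d/d!\le4$. The first edge of the second arm is crossed by time $1/2$ with probability $(1-o(1))/(4d)$, so $\mu(1)\ge K/(5d)$.

For \texttt{FPE-tree}, let one arm be a single edge of rate $1$. Let the other have one edge of rate $1/K$, followed by $K-3$ edges of rate $K^4$. Then $\mu(1)\le3$. At most two sets of each size can occur, so nothing is pruned. For $2\le k\le K-2$, let $U$ consist of the source and the first $k-1$ nodes of the second arm. Then $\pr(U)\ge1/(2K)$ and $\alpha(U)\ge K^4$, so $\qhat_k\ge K^3/2$. As $\qhat_1=1+1/K$, the chain reaches $K-1$ by time $1$ with probability $1-e^{-1}-o(1)$. Hence $\muhat(1)\ge K/2$.
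\end{proof}

\section{Concluding remarks}

For propagation with exponential activation times and no recovery, we have found how far the constant-rate Fokker--Planck approach can be improved in the worst case. A better choice of rates lowers the ratio from $K^{1-o(1)}$ to $K^{1/5+o(1)}$, and no choice lowers it further. Any guarantee of a bounded ratio for this system must therefore restrict the networks or let the rates vary with time. Restricting the degrees or excluding cycles is not enough, since the lower bound holds on a path.

These are asymptotic worst-case statements with large constants. They do not conflict with the accuracy observed in \cite{CYZZ} on random networks. The upper bound describes what constant rates can express. It uses the times $\tau_i$ of the true influence and is not offered as a faster algorithm.

Several questions remain. What is the correct power of $\log K$ in \eqref{eq:main}? Our example uses activation rates spread over a polynomial range, so what is the exponent when all edges have the same rate? What happens when the propagation itself has recovery? In that case the active set is no longer increasing, and the proof of Theorem \ref{thm:growth} does not apply.

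\section*{Appendix}

\begin{proposition}\label{prop:tail}
If $Y$ is a sum of independent exponential variables and $x\ge0$, then $\pr(Y\le\ex Y-x)\le\exp(-x^2/(2\operatorname{Var}Y))$. Moreover, $\pr(|\Gamma_n-n|\ge x)\le2e^{-x^2/(4n)}$ for $0\le x\le n$.
\end{proposition}

\begin{proof}
For $X\sim\exp(1)$ we have $\log\ex e^{z(X-1)}=-z-\log(1-z)$. This is at most $z^2/2$ for $z\le0$, and at most $z^2$ for $0\le z\le1/2$. Both claims follow from Chernoff's bound.
\end{proof}

\begin{proposition}\label{prop:shift}
Let $K\ge3$, and let $Y$ be a sum of at most $n$ independent exponential variables, where $n\ge1$. If $y_0>0$, $w\ge0$ and $4n\ell w^2\le y_0^2$, then for every real $y$,
\[
\pr(y_0\le Y\le y+w)\le e^3\pr(Y\le y)+K^{-2}.
\]
\end{proposition}

\begin{proof}
The empty sum is trivial. Decreasing $n$ if necessary, write $Y=\sum_{i=1}^nX_i/\lambda_i$ with independent $X_i\sim\exp(1)$. Put $\delta=2w/y_0$, so that $n\ell\delta^2\le1$ and $w\le y_0/2$. The left side vanishes unless $y\ge y_0/2$, and in that case $y+w\le(1+\delta)y$.

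Let $\mathbb Q$ be the law under which the $X_i$ are independent with rate $1+\delta$. Then $\pr(Y\le(1+\delta)y)=\mathbb Q(Y\le y)$, and the density of $\mathbb Q$ with respect to $\pr$ is $(1+\delta)^n\exp(-\delta\sum_iX_i)$. By Proposition \ref{prop:tail}, the event $(1+\delta)\sum_iX_i\le n-2\sqrt{n\ell}$ has $\mathbb Q$-probability at most $K^{-2}$. Outside this event, the logarithm of the density is at most
\[
n\delta-\frac{\delta(n-2\sqrt{n\ell})}{1+\delta}\le n\delta^2+2\delta\sqrt{n\ell}\le3 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:density}
If $Y$ is a sum of at least one and at most $n$ independent exponential variables, then its density satisfies $yf(y)\le2\sqrt n\,\pr(Y\le2y)$ for all $y>0$.
\end{proposition}

\begin{proof}
We may assume that there are exactly $n$ summands, and write $Y=\sum_iX_i/\lambda_i$ as above. The total $\sum_iX_i$ is independent of the proportions $X_i/\sum_jX_j$. So $Y$ is $\Gamma_n$ times an independent positive variable. The inequality is preserved by scaling and by mixtures, so it suffices to treat $Y=\Gamma_n$, for which $yf(y)=ne^{-y}y^n/n!$.

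If $y\ge n/2$, then $\pr(\Gamma_n\le2y)\ge1/2$, because the median of $\Gamma_n$ is below $n$ \cite{CR}. Also $yf(y)\le ne^{-n}n^n/n!\le\sqrt n$. If $y<n/2$, then $\pr(\Gamma_n\le2y)\ge e^{-2y}(2y)^n/n!$, and so
\[
\frac{yf(y)}{\pr(\Gamma_n\le2y)}\le ne^y2^{-n}\le n(\sqrt e/2)^n\le2 .\qedhere
\]
\end{proof}

\end{document}
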